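# The Smoothness Threshold for the Oracle Rate in Semiparametric Partially Linear Varying Coefficient Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the constant coefficient of a *semiparametric partially linear varying coefficient (SPLVC) modal regression*. The error density is Hölder smooth of order $s\ge4$ near a well-separated nondegenerate mode. The coefficient functions are Hölder smooth of order $r$ in a $q$-dimensional index, and the design is bounded and nondegenerate. Neither the design nor the error law needs to vary continuously with the covariates. Over such classes, with a sufficiently large radius, the oracle rate $n^{-(s-1)/(2s+1)}$ is attainable if and only if $r/q\ge(s-1)/(2s+1)$. Strictly above this threshold we obtain asymptotic normality and a consistent variance estimator. For $s=4$ and $q=1$ the rate is $n^{-1/3}$ for all $r\ge1/3$, whereas Ullah, Wang and Yao obtain $n^{-2/7}$ for $r\ge2$. Below the threshold we prove a slower lower bound. We attain it when $r\le1$ and the varying coefficient regressor is either scalar, or finitely supported and subject to a rank condition. In these cases, for $s=4$ and $q=1$, the minimax rate is $n^{-r(4+3r)/(2+9r)}$.

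**Keywords:** Asymptotic normality, Minimax rate, Modal regression, Oracle rate, Partially linear varying coefficient.

**JEL Classification:** C13, C14.

## 1 Introduction

Much of the appeal of a semiparametric model is that its parametric part can often be estimated at the same rate as if the unknown functions were given. We determine when this *oracle rate* is available in the SPLVC modal regression
$$Y=X^\top\alpha(U)+Z^\top\beta+\epsilon,\qquad Mode(\epsilon\mid X,U,Z)=0,\tag{1.1}$$
where $X\in\mathbb R^p$, $Z\in\mathbb R^k$ and $U\in[0,1]^q$. The error may be skewed and may depend on all the covariates.

Modal regression in econometrics goes back to Lee (1989). Kemp and Santos Silva (2012) and Yao and Li (2014) developed kernel estimators for the linear model. Higher-order kernels are known to speed up mode estimation; see Eddy (1980) and, for linear modal regression, Yamasaki and Tanaka (2023). Lower bounds for the mode of a density appear in Hasminskii (1979) and Romano (1988). For the partially linear model, Krief (2017) obtained asymptotic normality at the rate $n^{-2/7}$ or faster, with sufficient conditions for the oracle rate.

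The closest work is Ullah, Wang and Yao (2022). They take a scalar index, twice differentiable coefficient functions, and an error density with four continuous derivatives. Their Theorems 2.3 and 2.4 give the rate $h^2+(nh^3)^{-1/2}$ for $\beta$, which is at best $n^{-2/7}$, and a normal limit. To our knowledge, no earlier work gives a necessary smoothness condition for the oracle rate in (1.1), or the optimal rate when that condition fails.

Let $s\ge4$ be the smoothness of the error density and $r>0$ that of $\alpha$. Define
$$A=\frac{2s+1}{s-1},\qquad B=\frac{2s+1}{s-2},\qquad \kappa=\frac qr,\qquad
\rho_n=\begin{cases}n^{-1/A},&\kappa\le A,\\[2pt] n^{-\frac{2\kappa+B-A}{\kappa(\kappa+B)}},&\kappa>A.\end{cases}\tag{1.2}$$
Under conditions C1–C3 below, we establish the following.

1. If $\kappa\le A$, the oracle rate $n^{-1/A}$ is attained for all $p,k,q$. If $\kappa<A$, the estimator can be tuned to have a centered normal limit.
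2. No estimator converges uniformly faster than $\rho_n$, provided the radius of the class is large enough. In particular, the condition $\kappa\le A$ is necessary.
3. If $\kappa>A$, the rate $\rho_n$ is attained under the further condition C4. It requires $r\le1$ and an $X$ that is scalar, or finitely supported with a rank condition.

None of these bounds loses a logarithmic factor. The second exponent in (1.2) involves both $A$ and $B$ because the slope and the curvature of the error density are estimated at different costs.

Several of our tools come from elsewhere. Higher-order bias correction, close-pair statistics and mixture lower bounds are developed in Robins et al. (2008, 2009). The hyperbolic truncation of products in Section 3 is modeled on Robins et al. (2008, 2017). Separate folds for undersmoothed nuisance estimates are used by Newey and Robins (2018), and our recursion is a multiscale form of the iteration of Landweber (1951). Two spatial scales are used for variance estimation by Aronow and Lopatto (2026) and Dobriban et al. (2026), and for treatment effects by Hou and Li (2026). As in Aronow and Lopatto (2026), our lower bound uses bumps whose squares sum to one and factors the likelihood over a graph on the design points. What we add is the joint scheduling of spatial resolution and the two bandwidths, and priors that move the mode through the curvature of the density.

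Section 2 constructs the estimator and identifies the threshold. Section 3 treats coefficient functions below the threshold, and Section 4 concludes. The supplement contains all proofs.

## 2 SPLVC Modal Regression

The estimator has three stages. The **first stage** produces a pilot. The **second stage** computes weights on successively coarser partitions. The **third stage** corrects the pilot with a weighted modal score.

### 2.1 Multiscale Modal Estimators

Write $D=(X^\top,Z^\top)^\top$, $W=(U,D)$ and $\theta(u)=(\alpha(u)^\top,\beta^\top)^\top$, so that $Y=D^\top\theta(U)+\epsilon$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^q,du)$. The constant $L\ge2$ is the radius in the conditions of Subsection 2.2.

Since $s\ge4$,
$$2<A<B<A+2,\qquad B\le 3A/2 .$$
We may assume $\kappa>B-2$. Otherwise we lower $r$ until $B-2<\kappa<A$ and enlarge $L$, which only enlarges the model. Set $\gamma=L^{-4}$ and $\varpi=1-L^{-7}$. Because $\kappa>B-2$, we can fix $\lambda>1>\vartheta>0$ with
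$$\lambda\varpi<1,\qquad\lambda\vartheta<1,\qquad\lambda^\kappa\vartheta^{B-2}>1.\tag{2.1}$$

Split the sample into three blocks of size $N$ and a final block of size $\bar n=n-3N$. The third block is used only in Section 3. We consider two choices of $N$ and of a tuning parameter $\eta$.

- **T1:** $N=\lfloor n/4\rfloor$, and $\eta>0$ is a sufficiently small constant.
- **T2:** $N=\lfloor n/\log n\rfloor$ and $\eta=1/\log n$.

Define
$$\delta=N^{-1/(A+\kappa)},\qquad x_t=(\eta^BN)^{-1/\kappa}\lambda^t,\qquad y_t=\eta\vartheta^t,\qquad T=\min\{t\ge0:x_t\ge\delta\}.$$
Let $\mathcal C_t$ be the coarsest partition of $[0,1]^q$ into equal dyadic cubes of side at most $x_t^{1/r}$. It has $K_t\asymp x_t^{-\kappa}$ cells. Let $\mathcal V_t$ consist of the $\mathbb R^{p+k}$-valued functions that are polynomials of degree less than $r$ on each cell, and let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t$. Then $\mathcal V_0\supset\dots\supset\mathcal V_T$.

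Let $\phi$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Write $\phi_h=h^{-1}\phi(\cdot/h)$.

**First stage.** For $Q\in\mathcal C_T$ put $|g|_Q=\sup_Q|g|$. Let $\mathcal N_Q$ be a maximal $\delta$-separated set, in this norm, of $\mathbb R^{p+k}$-valued polynomials of degree less than $r$ with $|g|_Q\le(p+2)L$. Fix a small constant $c_1>0$. Using the first block, let $\check g$ maximize
$$\sum_i 1\{U_i\in Q,\ |Y_i-D_i^\top g(U_i)|\le c_1^2\}\tag{2.2}$$
over $\mathcal N_Q$. Then maximize
$$\sum_i1\{U_i\in Q\}\,\phi_h(Y_i-D_i^\top g(U_i)),\qquad h=\delta^{1/(s-1)},\tag{2.3}$$
over those $g\in\mathcal N_Q$ with $|g-\check g|_Q\le c_1$. Join the maximizers across cells, and replace the last $k$ coordinates by their integral $\hat\beta$ over $[0,1]^q$. This gives the pilot $\hat\theta\in\mathcal V_T$. Its error is $\Delta=\theta-\hat\theta$.

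**Second stage.** With $\hat\epsilon=Y-D^\top\hat\theta(U)$ and $x,y\in(0,1]$, define the score and curvature variables
$$S_x=-\phi_h'(\hat\epsilon)\ \text{ at }h=x^{1/(s-1)},\qquad R_y=-\phi_h''(\hat\epsilon)\ \text{ at }h=y^{1/(s-2)}/(2L).$$
Each subscript is the order of the smoothing bias. From the second block take disjoint folds $I_t$ of sizes $n_t=\lfloor N/\{2(t+1)^2\}\rfloor$, $0\le t<T$. Define $\hat G_tv\in\mathcal V_t$ by
$$\langle\hat G_tv,g\rangle=\frac1{n_t}\sum_{i\in I_t}R_{y_t,i}\{D_i^\top v(U_i)\}\{D_i^\top g(U_i)\},\qquad g\in\mathcal V_t .$$
Given inputs $\hat e_t\in\mathcal V_t$, compute
$$v_0=0,\qquad v_{t+1}=v_t+\gamma(\hat e_t-\hat G_tv_t),\qquad0\le t<T.\tag{2.4}$$

**Third stage.** On the final block compute
$$\hat F=\frac1{\bar n}\sum_iS_{x,i}\,D_i^\top v_T(U_i).\tag{2.5}$$
To estimate $\beta_j$, let every $\hat e_t$ be the constant $(p+j)$th unit vector, and set $\tilde\beta_j=\hat\beta_j+\hat F$.

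**Remark 1.** *The fine components of $\Delta$ are small, so a crude curvature estimate suffices to remove them. The coarse components are larger and require a less biased curvature estimate, which the larger cells can support. For this reason $y_t$ decreases as the partition coarsens.*

### 2.2 Asymptotic Properties

For $a>0$ and $\ell=\lceil a\rceil-1$, the $C^a$ norm is the maximum of the sup norms of the derivatives up to order $\ell$ and the $(a-\ell)$-Hölder constants of those of order $\ell$. The observations are i.i.d. from (1.1). Let $\mathcal P$ be the class of laws satisfying the following conditions.

**C1** $U$ has a density with $1/L\le f_U\le L$ on $[0,1]^q$. Also $|D|\le L$ and $\mathbb E(DD^\top\mid U)\succeq I/L$.

**C2** $|\beta|\le L$, and each $\alpha_j$ has $C^r$ norm at most $L$.

**C3** For every $w$, the density $f(\cdot|w)$ of $\epsilon$ given $W=w$ has $C^s$ norm at most $L$ on $[-1/L,1/L]$, where $s\ge4$. Moreover, $f(0|w)-f(t|w)\ge\min(t^2,1)/L$ for all $t\in\mathbb R$.

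These conditions impose no continuity on $f_U$, on $\mathbb E(DD^\top|U=u)$, or on $w\mapsto f(\cdot|w)$. The error needs no moments. In two respects the conditions are stronger than those of Ullah, Wang and Yao (2022): the bounds are uniform, as a minimax statement requires, and the covariates are bounded.

We say that $\xi_n=O_p(a_n)$ *uniformly* over a class if $\lim_{M\to\infty}\limsup_n\sup_PP(|\xi_n|>Ma_n)=0$. We begin with an auxiliary result for the pilot.

**Theorem 2.1.** *Under T1 or T2, uniformly over $\mathcal P$, $\|\Delta\|_{L^4}=O_p(\delta)$ and $\|\Delta\|_\infty=O_p(\delta\sqrt{\log N})$.*

The second and third stages improve on this nonparametric rate.

**Theorem 2.2.** *Use T1 and $x=n^{-1/\max(A,\kappa)}$. Then, uniformly over $\mathcal P$,*
$$|\tilde\beta-\beta|=O_p\big(n^{-(s-1)/(2s+1)}+n^{-r/q}\big).$$

For the limit law, put $\Gamma(u)=-f_U(u)\mathbb E\{f''(0|W)DD^\top\mid U=u\}$, and let $\Psi$ be the last $k$ coordinates of $\Gamma(U)^{-1}D$. Let $\hat\Psi$ have $j$th coordinate $D^\top v_T(U)$, with $v_T$ computed for $\beta_j$.

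**Theorem 2.3.** *Fix $P\in\mathcal P$ with $\kappa<A$. Use T2 and $x=h^{s-1}$, where $nh^3\to\infty$. Suppose that either*

*(i) $nh^{2s+1}\to0$; or*

*(ii) $nh^{2s+1}=O(1)$, $s$ is an integer, and each $f(\cdot|w)$ has a continuous $s$th derivative on $[-1/L,1/L]$.*

*Then*
$$\sqrt{nh^3}\,(\tilde\beta-\beta)\xrightarrow{d}\mathcal N(0,\Omega),\qquad\Omega=\int\phi'(t)^2dt\;\mathbb E\{f(0|W)\Psi\Psi^\top\}.$$
*Moreover, $\hat\Omega=h^3\bar n^{-1}\sum_iS_{x,i}^2\hat\Psi_i\hat\Psi_i^\top$, computed on the final block, converges in probability to $\Omega$.*

With four continuous derivatives and $h=n^{-1/9}$, part (ii) gives a centered normal limit for $n^{1/3}(\tilde\beta-\beta)$ whenever $r>q/3$. The next theorem shows that neither the exponent nor the threshold in Theorem 2.2 can be improved.

**Theorem 2.4.** *Let $s\ge4$, $r>0$ and $p,k,q\ge1$. There are $L_0,c>0$ such that, for $L\ge L_0$ and all large $n$,*
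$$\inf_{\bar\beta}\sup_{P\in\mathcal P}P\big(|\bar\beta-\beta|\ge c\rho_n\big)\ge\frac14,$$
*where the infimum is over all estimators. This holds already for the known design in which $U$ is uniform, $X_1=1$, and the other coordinates of $D$ are independent symmetric signs, independent of $U$. With $n^{-1/A}$ in place of $\rho_n$, it holds even if $\alpha$ is known to be zero.*

Since $\kappa(\kappa+B)-A(2\kappa+B-A)=(\kappa-A)(\kappa-A+B)$, the rate $\rho_n$ is polynomially slower than $n^{-1/A}$ when $\kappa>A$. Theorems 2.2 and 2.4 therefore identify the threshold.

**Corollary 2.5.** *Let $s\ge4$ and $L\ge L_0$. The oracle rate $n^{-(s-1)/(2s+1)}$ is attainable uniformly over $\mathcal P$ if and only if $r/q\ge(s-1)/(2s+1)$.*

For example, when $s=4$ and $r=2$, the oracle rate is available exactly for index dimensions $q\le6$.

## 3 Pairwise SPLVC Modal Regression

When $\kappa>A$, the rate $n^{-r/q}$ of Theorem 2.2 is slower than $\rho_n$. We close this gap by comparing observations with very close indices, under one more condition.

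**C4** $r\le1$, and either (a) $p=1$, or (b) $X$ takes at most $L$ values and $\mathbb E\{\mathrm{Var}(Z|X,U)\mid U\}\succeq I/L$.

Case (a) includes the partially linear model. For $q\le2$, the restriction $r\le1$ is automatic when $\kappa>A$.

### 3.1 Pairwise Modal Estimators

Use T1, so that $x_0\asymp n^{-1/\kappa}$, and set
$$y_*=x_0^{(\kappa-A)/(\kappa+B)},\qquad\rho=x_0y_*\asymp\rho_n .$$
Take the coarsest dyadic partition with side at most $\rho^{1/r}$. It has $K_*\asymp\rho^{-\kappa}$ cells. Write $U\sim U'$ when $U$ and $U'$ share a cell, and define
$$H(W,W')=K_*1\{U\sim U'\}\times\begin{cases}X'(ZX'-Z'X)&\text{in case (a)},\\1\{X=X'\}(Z-Z')&\text{in case (b)}.\end{cases}$$
For a sample divided into two halves, let $\mathbb U(V,\tilde V)$ be the average of $H(W_i,W_j)V_i\tilde V_j$ over $i$ in the first half and $j$ in the second. We write $\mathbb U$ for the third block and $\mathbb U^t$ for the fold $I_t$.

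Let $j_*=\lfloor\log_2(1/y_*)\rfloor$. Put $R^{(j)}=R_{2^jy_*}-R_{2^{j+1}y_*}$ for $j<j_*$, and $R^{(j_*)}=R_{2^{j_*}y_*}$. Define
$$\hat{\mathcal B}=\sum_{j=0}^{j_*}\mathbb U\big(S_{2^{-3j/2}x_0},R^{(j)}\big),\qquad\hat J=\mathbb U(R_{y_*}Z^\top,R_{y_*}).$$
For each coordinate $l\le k$, define $\hat e_t\in\mathcal V_t$ by
$$\langle\hat e_t,g\rangle=\sum_{i=0}^t\mathbb U^t_l\Big((R_{y_*\vartheta^{i+1}}-R_{y_*\vartheta^i})D^\top g(U),\;R_{\max(\vartheta^{t-i},y_*)}\Big),\qquad g\in\mathcal V_t.\tag{3.1}$$
Let $\hat F_l$ be the output of (2.4)–(2.5) with these inputs and $x=x_0$. The pairwise estimator is
$$\tilde\beta^*=\hat\beta+\hat J^{-1}\{\hat{\mathcal B}-(\hat F_1,\dots,\hat F_k)^\top\},$$
with $\tilde\beta^*=\hat\beta$ if $\hat J$ is singular.

### 3.2 Large Sample Properties

**Theorem 3.1.** *Let $\kappa>A$. In either case of C4, $|\tilde\beta^*-\beta|=O_p(\rho_n)$ uniformly over the laws satisfying C1–C4.*

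The design in Theorem 2.4 meets the design requirements of C4 for large $L$. Hence $\rho_n$ is the exact minimax rate, in probability, on these classes. In particular, for $s=4$, $p=q=1$ and $L\ge L_0$, the minimax rate is determined for every $r>0$:
$$n^{-1/3}\quad\text{if }r\ge\tfrac13,\qquad\qquad n^{-r(4+3r)/(2+9r)}\quad\text{if }r<\tfrac13 .$$

## 4 Concluding Remarks

Under C1–C3, we have found the exact smoothness at which the unknown coefficient functions stop affecting the rate for $\beta$. Below that level we have found the minimax rate under C4. Without C4, we only show that it lies between $\rho_n$ and $n^{-r/q}$. The tuning depends on $(r,s,L)$, and we make no efficiency claim for $\Omega$. Data-driven tuning and error densities with $s<4$ are not treated.

# Supplement: Proofs of Theorems

Throughout, $n$ is sufficiently large. The constants $c,C>0$ depend only on $s,r,p,k,q,L,\phi,\lambda,\vartheta$. Note that C3 gives $f'(0|w)=0$ and $-f''(0|w)\ge2/L$.

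### S1: Proof of Theorem 2.1

Fix $Q\in\mathcal C_T$. Since $x_T\asymp\delta$, Taylor's theorem gives $g_0\in\mathcal N_Q$ with $|g_0-\theta|_Q\le C\delta$. For $g\in\mathcal N_Q$ put $\tau=|g-g_0|_Q$ and $t_g=D^\top(g-\theta)(U)$. By C1 and the equivalence of norms on polynomials,
$$\mathbb E(t_g^2\mid U\in Q)\ge c\tau^2-C\delta^2,\qquad P(U\in Q)\asymp K_T^{-1}.$$
By C3, $f(t|w)\le f(0|w)-ct^2$ on the bounded range in question, and $f(t|w)\ge f(0|w)-Ct^2$ near zero.

Given $U\in Q$, the mean of a summand of (2.2) at $g_0$ therefore exceeds its mean at $g$ by at least $2c_1^2\{c\tau^2-C(c_1^4+\delta^2)\}$. For small $c_1$ and $\tau\ge c_1$, this is bounded below by a positive constant. By Bernstein's inequality, the probability that such a $g$ scores at least as high as $g_0$ is exponentially small in $N/K_T\asymp\delta^{-A}$. The number of pairs $(Q,g)$ is polynomial in $N$. Hence, with probability tending to one uniformly, $|\check g-g_0|_Q\le c_1$ for all $Q$. On this event $g_0$ is admissible in (2.3), and every admissible $g$ has $\tau\le2c_1$.

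For $\tau\le2c_1$ and small $c_1$, we have $|t_g|\le1/(2L)$. On this range $f_h(t)=\mathbb E\{\phi_h(\epsilon-t)|W\}$ satisfies $|f_h'-f'|\le Ch^{s-1}=C\delta$. Let
$$\xi=1\{U\in Q\}\{\phi_h(\epsilon-t_g)-\phi_h(\epsilon-t_{g_0})\}.$$
When $\tau/\delta$ exceeds a large constant,
$$\mathbb E\xi\le-\frac{c\tau^2}{K_T},\qquad\mathbb E\xi^2\le\frac{C\tau^2}{K_Th^3},\qquad|\xi|\le\frac{C\tau}{h^2}.$$
The middle bound uses $\int\{\phi_h(v-t)-\phi_h(v-t')\}^2dv\le(t-t')^2\int(\phi_h')^2$. Since $Nh^3/K_T\asymp\delta^{-2}$, Bernstein's inequality gives $P(\sum_i\xi_i\ge0)\le\exp(-c\tau^2/\delta^2)$.

Let $\tau_Q$ be the largest $\tau\le2c_1$ among the $g$ that score at least as high as $g_0$ in (2.3). The number of net points with $\tau\le j\delta$ is bounded by a polynomial in $j$. Summing over shells gives $P(\tau_Q\ge j\delta)\le Ce^{-cj^2}$. Thus $\mathbb E\tau_Q^4\le C\delta^4$ and $\max_Q\tau_Q=O_p(\delta\sqrt{\log N})$. Integrating the last $k$ coordinates changes the resulting norm bounds by at most a constant factor. □

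### S2: A Lemma for the Second and Third Stages

In all the upper bounds we condition on a pilot with
$$\|\Delta\|_{L^4}\le\Xi\delta,\qquad\|\Delta\|_\infty\le\delta\log N,$$
where $\Xi\ge1$ is an arbitrary constant. By Theorem 2.1 this suffices. The constants in $\lesssim$, $\asymp$ and $O_p$ may depend on $\Xi$ and, under T1, on $\eta$. The constants $C$ depend on neither.

Put $m=D^\top\Delta(U)$ and $a(W)=-f''(-m|W)\in[1/L,L]$. Integration by parts gives
$$\mathbb E(S_x|W)=\int\phi(v)f'(hv-m|W)dv,\qquad a_y(W):=\mathbb E(R_y|W)=-\int\phi(v)f''(hv-m|W)dv,$$
each with its own bandwidth. Expanding $0=f'(0|W)$ around $-m$ gives $f'(-m|W)=am+O(m^2)$. The vanishing moments of $\phi$ and the bound $f\le L$ then yield
$$\begin{aligned}&|\mathbb E(S_x|W)-aD^\top\Delta|\le C\{x+|\Delta(U)|^2\},&&\mathbb E(S_x^2|W)\le Cx^{2-A},\\&|a_y-a|\le Cy,&&\mathbb E(R_y^2|W)\le Cy^{2-B}.\end{aligned}\tag{S.1}$$

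Let $G(u)=f_U(u)\mathbb E(aDD^\top|U=u)$, and define $G_t$ in the same way with $a_{y_t}$ in place of $a$. Then $\|G_t-G\|_\infty\le Cy_t$. The eigenvalues of $G$ lie in $[L^{-3},L^4]$. Hence $I-\gamma\Pi_tG$ has norm at most $\varpi$ on $\mathcal V_t$, and the same holds on each cell of $\mathcal C_t$ separately.

Define $b(u)=f_U(u)\mathbb E\{D(S_x-aD^\top\Delta)|U=u\}$. By (S.1),
$$\mathbb E(\hat F|v_T)=\langle v_T,G\Delta+b\rangle,\qquad\|b\|\lesssim x+\delta^2,\qquad\mathrm{Var}(\hat F|v_T)\le Cx^{2-A}\|v_T\|^2/\bar n.\tag{S.2}$$
For a random function $g$, write $\|g\|_*^2=\sup_u\mathbb E|g(u)|^2$.

**Lemma S1.** *Let $x\le\delta$. Suppose that $\hat e_t$ depends only on the fold $I_t$ and that $\mathbb E\hat e_t=\Pi_te_t$. Suppose also that, for a nonrandom function $e$ and all $g\in\mathcal V_t$,*
$$\|e\|_\infty\le M,\qquad\|e_t-e\|_\infty\le M(t+1)\vartheta^t,\qquad\mathrm{Var}\langle\hat e_t,g\rangle\le\nu_t^2\|g\|^2/K_t .$$
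*Put $\bar M=M+\sum_t\nu_t$. Under T1 or T2, $\max_t\|v_t\|_*\le C\bar M$ and*
$$\mathbb E(\hat F|v_T)-\langle e,\Delta\rangle=O_p\big\{M(x_0+\|b\|)+\bar M(\delta^{2-A}/N)^{1/2}\big\}.\tag{S.3}$$
*Under T1, moreover,*
$$\hat F-\langle e,\Delta\rangle=O_p\big\{M(x+x_0+\delta^2)+\bar M(x^{2-A}/n)^{1/2}\big\}.\tag{S.4}$$

*Proof.* Write (2.4) as
$$v_{t+1}=v_t+\gamma\{\Pi_t(e_t-G_tv_t)+\xi_t\},$$
where the $\xi_t\in\mathcal V_t$ are martingale differences with respect to the folds. Put $\eta_t=y_t+(K_ty_t^{2-B}/n_t)^{1/2}$. Since $T=O(\log n)$, we have $n_t\asymp N/(t+1)^2$. Therefore
$$K_ty_t^{2-B}/n_t\le C\eta^2(t+1)^2(\lambda^\kappa\vartheta^{B-2})^{-t},$$
and (2.1) gives $\sum_t\eta_t\le C\eta$. By (S.1), the conditional variance of $\langle\hat G_tv_t,g\rangle$ is at most $Cn_t^{-1}y_t^{2-B}\int|v_t|^2|g|^2$. Hence, for nonrandom $g\in\mathcal V_t$,
$$\mathbb E\langle\xi_t,g\rangle^2\le C(\nu_t+\eta_t\|v_t\|_*)^2\|g\|^2/K_t.\tag{S.5}$$

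**(i) Size of the weights.** Put $[g]_t^2=\max_{Q\in\mathcal C_t}K_t\mathbb E\int_Q|g|^2$. Then $[g]_{t+1}\le[g]_t\le\|g\|_*$ and $[\Pi_tg]_t\le[g]_t$. For $g\in\mathcal V_t$ we also have $\|g\|_*\le C[g]_t$. Set
$$w_t=\Pi_t(e-Gv_t),\qquad z_t=\Pi_t(e_t-e)+\Pi_t(G-G_t)v_t+\xi_t .$$
Then $v_{t+1}-v_t=\gamma(w_t+z_t)$. Since $\Pi_{t+1}=\Pi_{t+1}\Pi_t$,
$$w_{t+1}=\Pi_{t+1}\{(I-\gamma\Pi_tG)w_t-\gamma\Pi_tGz_t\}.$$
Thus $[w_{t+1}]_{t+1}\le\varpi[w_t]_t+[z_t]_t$, with $[w_0]_0\le M$. Summing gives, for $t_0\le t\le T$,
$$\|v_t-v_{t_0}\|_*\le C\Big(M\varpi^{t_0}+\sum_i[z_i]_i\Big).\tag{S.6}$$
Applying (S.5) to an orthonormal basis on each cell gives
$$\sum_i[z_i]_i\le C\sum_i(\|e_i-e\|_\infty+\nu_i)+C\eta\max_i\|v_i\|_*.\tag{S.7}$$
Taking $t_0=0$, we obtain $\max_t\|v_t\|_*\le C\bar M+C\eta\max_t\|v_t\|_*$. The maximum is finite, so the first claim follows once $C\eta\le1/2$.

**(ii) An identity for the error.** Define nonrandom functions backwards in $t$ by
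$$g_T=G\Delta+b,\qquad d_t=\gamma\Pi_tg_{t+1},\qquad g_t=g_{t+1}-G_td_t .$$
The recursion gives $\langle v_{t+1},g_{t+1}\rangle=\langle v_t,g_t\rangle+\langle e_t+\xi_t,d_t\rangle$. Put $\Delta_t=\Delta-\sum_{i=t}^{T-1}d_i$. Summing over $t$,
$$\mathbb E(\hat F|v_T)-\langle e,\Delta\rangle=-\langle e,\Delta_0\rangle+\sum_t\langle e_t-e,d_t\rangle+\sum_t\langle\xi_t,d_t\rangle.\tag{S.8}$$

**(iii) Bounds for its terms.** We have $g_t=G\Delta_t+b_t$, where $b_t=b+\sum_{i=t}^{T-1}(G-G_i)d_i$. Hence
$$\Delta_t=(I-\gamma\Pi_tG)\Delta_{t+1}-\gamma\Pi_tb_{t+1}.$$
The pilot and all $d_i$ with $i>t$ lie in $\mathcal V_t$. So $(I-\Pi_t)\Delta_{t+1}=(I-\Pi_t)\theta$, which has norm at most $Cx_t$. With $\bar b=\max_t\|b_t\|$, it follows that
$$\|\Delta_t\|\le\varpi\|\Delta_{t+1}\|+Cx_t+\bar b.$$
Since $\|\Delta_T\|\le\Xi x_T$ and $\lambda\varpi<1$, iteration gives $\|\Delta_t\|+\|d_t\|\le C(\Xi x_t+\bar b)$. Since $\lambda\vartheta<1$, this in turn gives $\bar b\le\|b\|+C\eta(\Xi x_0+\bar b)$. For small $\eta$ we conclude that
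$$\|\Delta_t\|+\|d_t\|\lesssim x_t+\|b\|.$$

The first two terms of (S.8) are therefore $\lesssim M(x_0+\|b\|)$. The last term is a martingale sum. We have $\|d_t\|\lesssim\delta$ and $K_t\ge K_T$. By (S.5) and part (i), its second moment is
$$\lesssim\bar M^2\delta^2/K_T\asymp\bar M^2\delta^{2+\kappa}=\bar M^2\delta^{2-A}/N.$$
This proves (S.3). Combining it with (S.2) and $\delta^{2-A}\le x^{2-A}$ proves (S.4). □

### S3: Proof of Theorem 2.2

Apply Lemma S1 with $e=e_t=\hat e_t$ equal to the $(p+j)$th unit vector. Then $M=\bar M=1$ and $\langle e,\Delta\rangle=\beta_j-\hat\beta_j$. For $x=n^{-1/\max(A,\kappa)}$ we have
$$x\le\delta,\qquad x_0\lesssim x,\qquad\delta^2\lesssim x,\qquad x^{2-A}/n\le x^2.$$
Thus (S.4) gives $\tilde\beta_j-\beta_j=O_p(x)$. All the bounds are uniform over $\mathcal P$. □

### S4: Proof of Theorem 2.3

Use the same $e$ as in S3. Under either bandwidth condition, $\sqrt{nh^3}\lesssim n^{1/A}$ and $x\le\delta$.

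**(i) Bias.** Since $\kappa<A$ and $A>2$, each of $x_0$, $\delta^2$ and $(\delta^{2-A}/N)^{1/2}$ is smaller than $n^{-1/A}$ by a power of $n$. Under condition (i), (S.2) then gives $\sqrt{nh^3}\|b\|\to0$. Under condition (ii), Taylor's theorem gives
$$|\mathbb E(S_x|W)-f'(-m|W)|\le Ch^{s-1}\sup_{|t|\le h+L\delta\log N}|f^{(s)}(t|W)-f^{(s)}(0|W)|.$$
The supremum is at most $2L$ and tends to zero for each $W$. By dominated convergence, $\|b\|=o(h^{s-1})+O(\delta^2)$, so again $\sqrt{nh^3}\|b\|\to0$. In both cases (S.3) shows that
$$\tilde\beta_j-\beta_j=\hat F-\mathbb E(\hat F|v_T)+o_p\{(nh^3)^{-1/2}\}.$$

**(ii) Limit of the weights.** By (S.7), $\sum_i[z_i]_i\le C\eta\to0$. Let $v_0^\circ=0$ and $v^\circ_{t+1}=v_t^\circ+\gamma(e-\Gamma v_t^\circ)$. Then $\|v_t^\circ-\Gamma^{-1}e\|\le C\varpi^t$.

For fixed $t$, $\Pi_t$ converges strongly to the identity as $n\to\infty$. Also $\|G-\Gamma\|_\infty\to0$. Induction on $t$ therefore gives $\mathbb E\|v_t-v_t^\circ\|^2\to0$. Apply (S.6), and let first $n\to\infty$ and then $t_0\to\infty$. This yields $\mathbb E\|v_T-\Gamma^{-1}e\|^2\to0$.

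**(iii) Limit law.** By (S.1) and part (ii), replacing $\hat\Psi$ by $\Psi$ in the centered average changes it by $o_p\{(nh^3)^{-1/2}\}$. The vectors $S_{x,i}\Psi_i$ are i.i.d., have bounded means, and are bounded by $Ch^{-2}$. Furthermore,
$$h^3\mathbb E(S_x^2|W)=\int\phi'(v)^2f(hv-m|W)dv\to f(0|W)\int\phi'(v)^2dv$$
uniformly in $W$. Since $h^{-2}(h^3/n)^{1/2}=(nh)^{-1/2}\to0$, Lindeberg's condition holds. As $\bar n/n\to1$, the normal limit follows.

Finally, $h^3\bar n^{-1}\sum_iS_{x,i}^2\Psi_i\Psi_i^\top$ has mean tending to $\Omega$ and variance $O\{(nh)^{-1}\}$. By part (ii), $h^3\bar n^{-1}\sum_iS_{x,i}^2|\hat\Psi_i-\Psi_i|^2=o_p(1)$. The Cauchy–Schwarz inequality gives $\hat\Omega\xrightarrow{p}\Omega$. □

### S5: Proof of Theorem 2.4

The notation in this proof is local, and the constants do not depend on $L$. Use the design in the statement, and put $z=Z_1$. Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

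**(i) Building blocks.** Let $f_0$ be a positive, even, smooth density with bounded derivatives. Choose it nonincreasing on $[0,\infty)$, with $f_0'(t)=-c_0t$ on $[-2,2]$ for some $c_0>0$. Choose smooth functions $\mathsf s,\mathsf c$, supported in $(-1,1)$ and with integral zero, such that $\mathsf s'(t)=c_0$ and $\mathsf c'(t)=-c_0t$ on $[-1/2,1/2]$. For $x,y\in(0,1]$ define
$$\mathsf s_x(t)=h^s\mathsf s(t/h)\ \text{ at }h=x^{1/(s-1)},\qquad\mathsf c_y(t)=h^s\mathsf c(t/h)\ \text{ at }h=y^{1/(s-2)}.$$
These functions have uniformly bounded $C^s$ norms. On the respective intervals $|t|\le h/2$, $\mathsf s_x'(t)=c_0x$ and $\mathsf c_y'(t)=-c_0yt$. Also,
$$\int\mathsf s_x^2/f_0\le Cx^A,\qquad\int\mathsf c_y^2/f_0\le Cy^B.\tag{S.9}$$

Every conditional density $\pi$ of $Y$ used below is of the following kind. It has bounded $C^s$ norm and equals $f_0$ outside $[-1,1]$. It satisfies $\pi\ge f_0/2$, and $\pi''\le-c_0/2$ on $[-2,2]$. It has a stationary point $m$ with $|m|\le1/2$. These properties imply $\pi(m)-\pi(m+t)\ge c\min(t^2,1)$, so C3 holds for large $L$.

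**(ii) The oracle bound.** For $\tau=\pm1$ let $\pi_\tau=f_0+\tau z\,\mathsf s_x$, where $x=(c_2/n)^{1/A}$. The mode is $\tau xz$, so $\alpha=0$ and $\beta_1=\tau x$. By (S.9), the two sample laws satisfy $\mathrm{Hel}^2\le Cnx^A=Cc_2$. For small $c_2$, their total variation distance is at most $1/2$. Le Cam's two-point argument gives the bound at the rate $n^{-1/A}$.

**(iii) Two priors for $\kappa>A$.** Set
$$x=(c_2/n)^{1/\kappa},\qquad y=x^{(\kappa-A)/(\kappa+B)},\qquad\rho=xy\asymp\rho_n .$$
Then $\rho\le x\le y\to0$. Take a smooth $\psi$ supported in $(-1,1)^q$ with $\sum_{j\in\mathbb Z^q}\psi(u-j)^2=1$. With independent symmetric signs $\sigma_j,\zeta_j$, define
$$\sigma(u)=\sum_j\sigma_j\psi(x^{-1/r}u-j),\qquad\zeta(u)=\sum_j\zeta_j\psi(\rho^{-1/r}u-j).$$
Both fields are bounded and have mean zero and variance one at each point. The functions $x\sigma$ and $\rho\zeta$ have bounded $C^r$ norms.

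For a small constant $\mu>0$, put $\omega=\zeta(u)+\mu z$ and $\Lambda=1-\mu z\zeta(u)$. Averaging over the signs,
$$\mathbb E(\Lambda\omega)=\mu z-\mu z\,\mathbb E\zeta(u)^2=0.\tag{S.10}$$
Under the prior indexed by $\tau=\pm1$, the conditional density of $Y$ is
$$\pi_\tau=f_0+(\Lambda-1)\mathsf c_1+\Lambda\sigma(1-y^2\omega^2)\mathsf s_x-\tau\Lambda\omega\sigma\,\mathsf c_y+\tau\Lambda\omega(1-\sigma^2)\mathsf s_\rho.\tag{S.11}$$
For small $\mu$ and large $n$, it has the smoothness, positivity and concavity required in (i). Since $\rho=xy$,
$$(1-\tau y\omega\sigma)(x\sigma+\tau\rho\omega)=x\sigma(1-y^2\omega^2)+\tau\rho\omega(1-\sigma^2).$$
All the bandwidths in (S.11) are at least $x^{2/3}$, because $y\ge x$, $\rho\ge x^2$ and $s\ge4$. Hence, for $|t|\le x^{2/3}/2$,
$$\pi_\tau'(t)=-c_0\Lambda(1-\tau y\omega\sigma)(t-x\sigma-\tau\rho\omega).$$
The point $x\sigma+\tau\rho\omega=O(x)$ lies in this interval, so it is the mode. Thus (S.11) defines a law in $\mathcal P$ with
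$$\alpha_1=x\sigma+\tau\rho\zeta,\qquad\beta_1=\tau\mu\rho,$$
and all other coefficients zero.

**(iv) Factorization.** Condition on the design. Link two observations if $|U_i-U_j|_\infty<2x^{1/r}$. Call them *close* if $|U_i-U_j|_\infty<2\rho^{1/r}$. Different connected components involve disjoint sets of signs, so both mixture densities factor over the components. On a component of size $d$, write $\bar\pi_\tau=\mathbb E\prod_i\pi_\tau(Y_i|W_i)$, with the expectation taken over the signs.

Suppose the component has no close pair. Then the $\zeta(U_i)$ are independent, and so are the factors given $\sigma$. By (S.10), the conditional mean of each factor does not depend on $\tau$. Hence $\bar\pi_+=\bar\pi_-$.

For a general component, expand the product into $5^d$ terms, each with coefficient bounded by $C^d$. Let $n_x,n_y,n_\rho$ count the factors $\mathsf s_x,\mathsf c_y,\mathsf s_\rho$ in a term. The term can contribute to $\bar\pi_+-\bar\pi_-$ only if:

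- $n_y+n_\rho$ is odd, since otherwise it does not depend on $\tau$;
- $n_x+n_y$ is even, by the symmetry $\sigma\mapsto-\sigma$;
- $(n_x,n_y,n_\rho)\ne(0,0,1)$, since $\mathbb E(1-\sigma^2)=0$ and $\sigma$ is independent of $\zeta$.

Measure a term $g$ by the squared norm $\int g^2/f_0^{\otimes d}$, which is multiplicative over its factors. If $n_y$ is odd, then $n_x\ge1$, and (S.9) bounds the squared norm by $C^dx^Ay^B$. If $n_y$ is even, the term contains one factor $\mathsf s_\rho$ and at least two more factors among $\mathsf s_x,\mathsf c_y,\mathsf s_\rho$. Its squared norm is then at most
$$C^d\rho^Ay^{2A}=C^dx^Ay^{3A}\le C^dx^Ay^B.$$
Since $\bar\pi_+\ge2^{-d}f_0^{\otimes d}$, we obtain
$$\mathrm{Hel}^2(\bar\pi_+,\bar\pi_-)\le C^dx^Ay^B\,1\{\text{the component has a close pair}\}.$$

**(v) Counting components.** A component with a close pair has a spanning tree that contains this pair as an edge. By Cayley's formula, the expected number of such components of size $d$ is at most
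$$\binom nd\,d^{d-2}(d-1)\,(4^q\rho^\kappa)(4^qx^\kappa)^{d-2}\le C^dn^2\rho^\kappa c_2^{d-2}.$$
The squared Hellinger distance is subadditive over products, and the design has the same law under both priors. For small $c_2$, the two mixtures therefore satisfy
$$\mathrm{Hel}^2\le Cn^2\rho^\kappa x^Ay^B=Cc_2^2\,x^{A-\kappa}y^{\kappa+B}=Cc_2^2 ,$$
where $C$ does not depend on $c_2$. Choose $c_2$ so that their total variation distance is at most $1/2$. The sign of any estimator of $\beta_1$ is then a test whose two error probabilities sum to at least $1/2$. So some law in the support of one of the priors has $P(|\bar\beta-\beta|\ge\mu\rho)\ge1/4$. □

### S6: Proof of Theorem 3.1

Condition on the pilot as in S2. Since $n\asymp x_0^{-\kappa}$ and $\delta\asymp x_0^{\kappa/(\kappa+A)}$, the definitions give
$$K_*\ge n,\qquad K_*n^{-2}x_0^{2-A}y_*^{2-B}\asymp\rho^2,\qquad\delta^2\lesssim\rho\le x_0\le y_*,\qquad\delta\lesssim y_*.\tag{S.12}$$

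**(i) Pair statistics.** For independent $W,W'$, put $\mathcal B(g,g')=\mathbb E\{H(W,W')g(W)g'(W')\}$. By C1,
$$\mathbb E(|H|\mid W)\le C,\qquad\mathbb E(|H|\mid W')\le C,\qquad|H|\le CK_*.$$
Thus $|\mathcal B(g,g')|\le C\,\mathbb E|g|\,\|g'\|_\infty$.

Suppose $\mathbb E(\tilde V^2|W)\le\varsigma^2$. By the Cauchy–Schwarz inequality, the conditional mean of $H(W_i,W_j)V_i\tilde V_j$ given either observation has second moment at most $C\varsigma^2\mathbb E|V|^2$. The product itself has second moment at most $CK_*\varsigma^2\mathbb E|V|^2$. For a sample of size $n'\le K_*$, Hoeffding's decomposition therefore gives
$$\mathbb E|\mathbb U(V,\tilde V)-\mathbb E\,\mathbb U(V,\tilde V)|^2\le CK_*(n')^{-2}\varsigma^2\,\mathbb E|V|^2.\tag{S.13}$$

**(ii) The population identity.** Put $a_*=a_{y_*}$, so that $1/(2L)\le a_*\le2L$. Let $J=\mathcal B(a_*Z^\top,a_*)$. Then
$$\mathcal B(aD^\top\Delta,a_*)=\mathcal B(a_*X^\top(\alpha-\hat\alpha),a_*)+J(\beta-\hat\beta)+\mathcal B((a-a_*)D^\top\Delta,a_*),\tag{S.14}$$
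where $\hat\alpha$ denotes the first $p$ coordinates of the pilot.

The matrix $H(W,W')X^\top$ changes sign when $W$ and $W'$ are exchanged. Since $r\le1$, the pilot is constant on each of the $K_*$ cells. So the first term on the right of (S.14) equals
$$\tfrac12\mathbb E\big[HX^\top\{\alpha(U)-\alpha(U')\}a_*(W)a_*(W')\big]=O(\rho).$$

The same exchange gives
$$J=\tfrac12K_*\mathbb E\big[1\{U\sim U'\}a_*(W)a_*(W')\,\chi\chi^\top\big],$$
where $\chi=ZX'-Z'X$ in case (a) and $\chi=1\{X=X'\}(Z-Z')$ in case (b). Fix a unit vector $v$ and condition on both indices lying in a given cell.

- In case (a), $\mathbb E(v^\top\chi)^2$ is twice the determinant of the second moment matrix of $(X,v^\top Z)$. By C1 it is at least $2L^{-2}$.
- In case (b), it equals $2\sum_{j}p_j^2V_j$. Here $p_j$ is the probability of the $j$th value of $X$, and $V_j\le L^2$ is the variance of $v^\top Z$ given that value. By C4, $\sum_jp_jV_j\ge1/L$. Some $j$ thus has $p_jV_j\ge L^{-2}$ and $p_j\ge L^{-4}$, so $\mathbb E(v^\top\chi)^2\ge2L^{-6}$.

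Since $K_*P(U\sim U')\ge1$, we have $J\succeq cI$.

**(iii) The left side of (S.14).** The $R^{(j)}$ sum to $R_{y_*}$, and $|\mathbb E(R^{(j)}|W)|\le C2^jy_*$. By (S.1) and (S.12),
$$|\mathbb E\hat{\mathcal B}-\mathcal B(aD^\top\Delta,a_*)|\lesssim\sum_{j\le j_*}(2^{-3j/2}x_0+\delta^2)2^jy_*\lesssim\rho .$$
By (S.12) and (S.13), the standard deviation of $\hat{\mathcal B}$ is
$$\lesssim\rho\sum_j2^{j\{\frac32(A-2)-(B-2)\}/2}\lesssim\rho ,$$
because $\frac32(A-2)=\frac{9}{2(s-1)}<\frac5{s-2}=B-2$.

**(iv) The matrix $J$.** The statistic $\hat J$ is unbiased for $J$. Using $B-2<A$, $A>2$ and $x_0\le y_*$,
$$\mathbb E|\hat J-J|^2\lesssim K_*n^{-2}y_*^{4-2B}\asymp\rho^2x_0^{A-2}y_*^{2-B}\le y_*^2(x_0/y_*)^A\le x_0^2 .$$
Hence $\hat J$ is invertible with probability tending to one, and $\hat J^{-1}=O_p(1)$. Also $(\hat J-J)(\beta-\hat\beta)=O_p(x_0\delta)=O_p(\rho)$.

**(v) The last term of (S.14).** Fix $l\le k$. Define $e$ by
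$$\langle e,g\rangle=\mathcal B_l((a-a_*)D^\top g,a_*),\qquad g\in L^2.$$
The right side is at most $Cy_*\|g\|_{L^1}$ in absolute value, so $\|e\|_\infty\le Cy_*$. Define $e_t$ by letting $\langle e_t,g\rangle$ be the expectation of the right side of (3.1), for all $g\in L^2$. Then $\mathbb E\hat e_t=\Pi_te_t$. Telescoping gives
$$\begin{aligned}\langle e-e_t,g\rangle={}&\mathcal B_l\big((a-a_{y_*\vartheta^{t+1}})D^\top g,\,a_*\big)\\&+\sum_{i=0}^t\mathcal B_l\big((a_{y_*\vartheta^{i+1}}-a_{y_*\vartheta^i})D^\top g,\;a_*-a_{\max(\vartheta^{t-i},y_*)}\big).\end{aligned}$$
The second argument of the $i$th summand vanishes if $\vartheta^{t-i}\le y_*$, and is at most $C\vartheta^{t-i}$ otherwise. Hence $\|e_t-e\|_\infty\le Cy_*(t+1)\vartheta^t$.

By (S.1) and (S.13), each summand of (3.1) has variance at most $CK_*n_t^{-2}(y_*\vartheta^t)^{2-B}\|g\|^2$. Lemma S1 therefore applies with $M=Cy_*$ and
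$$\nu_t^2=C(t+1)^2K_tK_*n_t^{-2}(y_*\vartheta^t)^{2-B}\lesssim(t+1)^6(\lambda^\kappa\vartheta^{B-2})^{-t}\,K_*y_*^{2-B}/n .$$
By (2.1), $\bar M^2\lesssim K_*y_*^{2-B}/n$. Now (S.4) and (S.12) give
$$\hat F_l-\langle e,\Delta\rangle=O_p\big\{y_*x_0+(K_*n^{-2}x_0^{2-A}y_*^{2-B})^{1/2}\big\}=O_p(\rho).$$

Substituting (ii)–(v) into (S.14), we obtain
$$\hat{\mathcal B}-(\hat F_1,\dots,\hat F_k)^\top=\hat J(\beta-\hat\beta)+O_p(\rho).$$
Multiplying by $\hat J^{-1}$ gives $\tilde\beta^*-\beta=O_p(\rho_n)$, uniformly over the laws satisfying C1–C4. □
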